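# A Memory–Query Tradeoff for Newton-type Minimax Methods in Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for minimax optimization have local rates that do not depend on condition numbers, and each step can be computed from Hessian-vector products in linear memory. In exact arithmetic a step costs $O(n)$ products, however ill-conditioned the Hessian is. We prove that no deterministic algorithm keeps this guarantee under worst-case rounding errors. For quadratic minimax problems of polynomial condition number that are well-posed at the working precision, we show that (**a**) $4n$ products suffice with $\tilde O(n^2)$ bits of memory; (**b**) with $n\le S\le n^{4/3-\delta}$ bits, $\tilde\Omega(n^{9/5}/S^{3/5})$ products are necessary, which is $\tilde\Omega(n^{6/5})$ for nearly linear memory; (**c**) a similar tradeoff holds for positive definite linear systems. In particular, no deterministic method with nearly linear memory restores the finite termination of conjugate gradients. To our knowledge, these are the first lower bounds for solving one linear system from matrix-vector products that exceed the dimension by a polynomial factor.

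## 1 Introduction

**Table 1:** Cost of one Newton step when the condition number and the inverse precision are polynomial in the dimension $n$. Our lower bounds are for deterministic algorithms with $S\ge n$ bits, in the range where they exceed $n$.

| Result | Products | Memory | Number of products |
|---|---|---|---|
| CG / MINRES | exact | $O(n)$ real numbers | $O(n)$ |
| Theorem 1 | rounded | $\tilde O(n^2)$ bits | $O(n)$ |
| Earlier lower bounds | exact | unlimited | $\Omega(n)$ |
| **Theorem 2**, minimax | rounded | $S$ bits | $\tilde\Omega(n^{9/5}/S^{3/5})$ |
| **Theorem 2**, positive definite | rounded | $S$ bits | $\tilde\Omega(n^{5/3}/S^{5/9})$ |

Minimax problems in machine learning are often both large and ill-conditioned. Zhang et al. (2020) proposed two algorithms for this situation, Gradient-Descent-Newton (GDN) and Complete Newton (CN). The local rate of GDN is independent of the follower's condition number, and CN converges quadratically. Both run in linear memory, because their linear systems are solved by conjugate gradients (CG) with Hessian-vector products. The stated rates assume that CG is run for sufficiently many steps.

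The number of *Newton steps* needed for global convergence is now well understood for convex-concave problems (Zhang et al., 2026) and nonconvex-strongly-concave problems (Zhou et al., 2026). Whether a Hessian-free method really avoids ill-conditioning depends also on the cost of *one* step.

In exact arithmetic this cost is bounded by the dimension, since CG and MINRES terminate finitely (Hestenes and Stiefel, 1952; Paige and Saunders, 1975). Rounding errors destroy that property (Paige, 1971; Greenbaum, 1989). The usual remedy, full reorthogonalization, takes quadratic memory. This leads to our question:

> *In finite precision, can any algorithm compute a Newton step with $\tilde O(n)$ Hessian-vector products and $\tilde O(n)$ bits of memory?*

Existing lower bounds do not answer it. Matrix-vector lower bounds (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026) allow unlimited memory, so they stop at $n$. Memory–query tradeoffs are known for general convex functions (Marsden et al., 2022), but they use the nonlinearity of the oracle to keep part of the instance hidden. A linear oracle displays its whole matrix, up to rounding, in $n$ queries.

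**Contributions.** We answer the question in the negative for deterministic algorithms, in the normwise model of rounding errors. The algorithm is otherwise unrestricted: it need not be a Krylov method, and it may perform any computation between products. Theorem 2 shows that $\tilde O(n)$ products require $\tilde\Omega(n^{4/3})$ bits for the system solved by CN, and $\tilde\Omega(n^{6/5})$ bits for the definite system solved by GDN. One ingredient, Theorem 3, bounds the probability of finding many approximate null vectors and may be useful elsewhere. Table 1 gives a summary. Proofs are in Appendices A–C, and Appendix D discusses related work.

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_W$ for the orthogonal projector onto $W$. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and
$$\pi_m(B):=\sigma_1(B)\cdots\sigma_m(B).$$
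The function $\pi_m$ is submultiplicative. If $B$ has $m$ columns, $\pi_m(B)$ is the volume they span. Logarithms are natural, $C,c>0$ are absolute constants that may change between lines, and $\tilde O,\tilde\Omega$ hide powers of $\log n$.

## 2 Preliminaries

We consider
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n} f(z),\qquad f(z)=\tfrac12 z^\top Hz-b^\top z,\qquad z=(x,y),$$
where $H$ is symmetric and invertible and $b\ne0$. The stationary point $z^*=H^{-1}b$ is a *strict local minimax point* if
$$\partial_{yy}f\prec0\prec \mathsf D_{xx}f:=\partial_{xx}f-\partial_{xy}f\,(\partial_{yy}f)^{-1}\partial_{yx}f.\tag{1}$$

**Example 1 (Newton steps).** On such an $f$, the first iteration of CN moves the follower to its best response, and the second reaches $z^*$. Any implementation of CN therefore solves $Hz=b$. The follower's step in GDN solves a system with the positive definite matrix $-\partial_{yy}f$.

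**Assumption 1 (rounded products).** Given a unit vector $q$, the oracle returns some vector $w$ with $\|w-Hq\|\le u$.

This is the usual normwise bound on a computed product when $\|H\|\le1$. Nothing else is assumed about the errors. The problem is well-posed when the singular values of $H$ exceed $u$ by some margin $\gamma$.

**Definition 1 (problem classes).** Let $\gamma\ge16$.

- $\mathcal H_1(n,u,\gamma)$ consists of the symmetric $2n\times2n$ matrices that satisfy (1) and have all singular values in $[\gamma u,1]$.
- $\mathcal H_2(n,u,\gamma)$ consists of the symmetric $n\times n$ matrices with $\gamma uI\preceq H\preceq I$.

**Definition 2 (solver).** An *$(S,T)$-algorithm* has a state in $\{0,1\}^S$, with a fixed initial value. At each step it either halts with an output $\hat z$, or poses a query and updates its state from the answer. These actions are arbitrary Borel functions of the step number, the state and, for the update, the answer. They may depend freely on $n,u,\gamma,b$. At most $T$ queries are posed. The algorithm *solves* a class if
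$$\|\hat z-H^{-1}b\|\le\tfrac13\|H^{-1}b\|$$
for every $b$, every $H$ in the class and all answers allowed by Assumption 1.

Only the information carried from one product to the next is charged to $S$.

## 3 A quadratic-memory solver and related algorithms

We first record that quadratic memory makes the cost independent of conditioning. Let $d$ be the order of $H$. Query the $d$ coordinate vectors and let $\hat H$ be the matrix of answers. Then repeat:

1. Choose a unit vector $q$ with $\hat Hq=\alpha b$ for some scalar $\alpha$, and obtain the answer $w$.
2. If $\|w-\hat Hq\|\le3u$, output $\hat z=q/\alpha$. Otherwise replace $\hat H$ by $\hat H+(w-\hat Hq)q^\top$.

Entries of $\hat H$ are always rounded to the nearest multiple of $u/(10d^2)$.

**Theorem 1 (quadratic memory).** *Let $d\ge3$ and $\gamma\ge16$, and let the singular values of $H$ lie in $[\gamma u,1]$. The algorithm uses at most $2d$ products and $O(d^2\log(d/u))$ bits. Its output satisfies*
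$$\|H\hat z-b\|\le4u\|\hat z\|,\qquad \|\hat z-H^{-1}b\|\le\frac4{\gamma-4}\|H^{-1}b\|.$$

This is the update of Broyden (1965) with its standard Frobenius-norm analysis. We include it as a benchmark.

### 3.1 Comparing with conjugate gradients and its variants

CG, MINRES and Chebyshev iteration store a constant number of vectors. Limited-memory quasi-Newton methods and restarted Krylov methods store a chosen number $j$. In finite precision, all of them fall under Definition 2 with $S=\tilde O(jn)$. Musco et al. (2018) showed that the polynomial approximation bounds that govern finite-precision Lanczos can be far weaker than the exact-arithmetic ones. Such results concern particular recurrences, and leave open whether a different low-memory method matches Theorem 1.

## 4 The memory–query tradeoff

**Theorem 2 (main).** *Let $n$ exceed an absolute constant, and let $0<u\le n^{-3}$, $\gamma\ge16$ and $S\ge n$. Put*
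$$\Gamma_1=\Big(\frac{n^4}{\gamma^2S^3}\Big)^{1/5},\qquad \Gamma_2=\Big(\frac{n^6}{\gamma^2S^5}\Big)^{1/9}.$$
*Let $r\in\{1,2\}$ and suppose that $\Gamma_r\ge\log^{11}n$. Every $(S,T)$-algorithm that solves $\mathcal H_r(n,u,\gamma)$ has*
$$T\ge\frac{n\,\Gamma_r}{\log^{11}n}.$$
*This holds for a fixed coordinate vector $b$, and even if the output may depend on all the answers received.*

Take $u=n^{-3}$ and $\gamma=16$, so that the condition number is at most $n^3$. A solver with $\tilde O(n)$ bits then needs $\tilde\Omega(n^{6/5})$ products for minimax problems and $\tilde\Omega(n^{10/9})$ for definite systems. Theorem 1 needs $4n$ and $2n$.

The hard minimax instances have $\partial_{xx}f=0$, and $\partial_{yy}f$ is a multiple of the identity. The bound therefore holds already for convex-concave problems with a perfectly conditioned follower.

The theorem also covers backward stability. If $\|H\hat z-b\|\le\frac14\gamma u\|\hat z\|$, then $\|\hat z-z^*\|\le\frac14\|\hat z\|$, and hence $\|\hat z-z^*\|\le\frac13\|z^*\|$. So for fixed $\delta>0$, even backward error $n^{1/2-\delta}u$ is out of reach with $\tilde O(n)$ bits and $\tilde O(n)$ products.

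**Proof techniques.** The hard matrices combine a fixed random matrix $A$ with a chain of small low-rank links. Each link moves the solution in a new direction close to $\ker A$. By convex duality, the next link can be hidden in the rounding errors of all earlier answers, unless this direction is close to a combination of the queries with bounded $\ell_1$ weight. The algorithm must thus reproduce every new direction in turn.

To show that each direction is expensive, we spread the spectrum of $A$ evenly on a logarithmic scale. Let
$$L=\lceil(144\log n)^2\rceil,\qquad p=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad \eta=\frac1{36\sqrt L},\qquad \lambda_l=n^{-2l/L}\quad(1\le l\le L).$$
Let $X=[X_1,\dots,X_L]$ have independent $N(0,1)$ entries, with $X_l\in\mathbb R^{n\times p}$. Define
$$\Lambda=\operatorname{diag}(\lambda_1I_p,\dots,\lambda_LI_p),\qquad A=\frac1{16n}X\Lambda X^\top,\qquad K=\ker A.\tag{2}$$
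We call $w_1,\dots,w_m$ a *kernel frame* of size $m$ if, for each $j$,
$$\operatorname{dist}(w_j,K)\le\eta,\qquad \operatorname{dist}\big(w_j,\operatorname{span}(w_1,\dots,w_{j-1})\big)\ge1.$$

**Theorem 3 (null vectors with advice).** *Let $n$ be large and $m\ge5\log n$. Let $\omega$ be a random variable whose conditional law given $X$ has density at most $e^\Delta$ with respect to a fixed probability measure. Suppose a procedure with unlimited memory receives $\omega$ and computes at most $p/100$ adaptive exact products with $A$. Then the probability that $\|X\|\le2\sqrt n$ and the span of its queries contains a kernel frame of size $m$ is at most*
$$\exp\big(\Delta-c\,mn/\log^3n\big).$$

If one link could be passed quickly, we could restart the algorithm many times from the same state, with different choices of that link, and collect a large kernel frame. Theorem 3 forbids this when the advice $\omega$ is small. The advice must describe the earlier links as well as the state, so we mix each link with Gaussian noise to limit what it reveals about $A$.

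**Scope.** Theorem 2 concerns deterministic algorithms, including randomized ones with a fixed seed, and worst-case errors. It excludes any guarantee derived from Assumption 1 alone, but says nothing about a particular rounding rule. It also needs $\gamma\ll\sqrt n$. For $\gamma\gg\sqrt n$, one pass over the columns determines the solution to the required accuracy, so the last sentence of the theorem could not hold with a superlinear bound.

## 5 Conclusions

In exact arithmetic, Hessian-free Newton methods combine

- memory that is linear in the dimension;
- a linear number of products per step, regardless of conditioning.

We have shown that no deterministic method has both properties under worst-case rounding errors, even up to logarithmic factors. We do not expect our exponents to be tight: for minimax problems, the memory needed for $\tilde O(n)$ products lies between $n^{4/3}$ and $n^2$, up to logarithms. Closing this gap, and treating randomized algorithms or exact products, are left open.

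## References

Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

Blanchard, M., Zhang, J., and Jaillet, P. (2023). Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. *COLT*.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325.

Borodin, A. and Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 11.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*, 19.

Chen, X. and Peng, B. (2023). Memory-query tradeoffs for randomized convex optimization. *FOCS*.

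Chung, K.-M., Guo, S., Liu, Q., and Qian, L. (2020). Tight quantum time-space tradeoffs for function inversion. *FOCS*.

Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Greenbaum, A. (1989). Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113.

Hestenes, M. R. and Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49.

Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., and Yuan, H. (2022). Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. *COLT*.

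Liu, Y., Nguyen, H.-A., and Yang, J. (2025). Numerical linear algebra in linear space. Preprint.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.

Menart, M., Nikolov, A., and Shamir, O. (2026). Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827.

Musco, C., Musco, C., and Sidford, A. (2018). Stability of the Lanczos method for matrix function approximation. *SODA*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Paige, C. C. (1971). *The Computation of Eigenvalues and Eigenvectors of Very Large Sparse Matrices*. PhD thesis, University of London.

Paige, C. C. and Saunders, M. A. (1975). Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.*, 12.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

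Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

Woodworth, B. and Srebro, N. (2019). Open problem: The oracle complexity of convex optimization with limited memory. *COLT*.

Yu, J. and Blanchard, M. (2026). Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

Zhang, G., Wu, K., Poupart, P., and Yu, Y. (2020). Newton-type methods for minimax optimization. arXiv:2006.14592.

Zhang, X., Chen, L., Pan, L., Liu, C., Yang, J., and Zhang, J. (2026). Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.

Zhou, Q., Chen, L., Luo, L., and Liu, C. (2026). Envelope cubic regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2610.20345.

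## A Proof of Theorem 1

The vector $q$ in step 1 exists because $\Pi_{b^\perp}\hat H$ is singular. Let $V=\|\hat H-H\|_F^2$. Rounding moves $\hat H$ by at most $u/(20d)$ in Frobenius norm, so it increases $V$ by at most $u^2$ whenever $V\le(d+1)u^2$. In particular, $V\le(d+1)u^2$ after the first $d$ queries.

If the test in step 2 fails, then $\|(\hat H-H)q\|>2u$. Before rounding, the update changes $V$ by
$$\|w-Hq\|^2-\|(\hat H-H)q\|^2\le-3u^2.$$
So there are at most $(d+1)/2$ updates, and at most $d+(d+1)/2+1\le2d$ queries. The entries of $\hat H$ stay $O(\sqrt d)$, which gives the memory bound.

If the test succeeds, then $\|Hq-\alpha b\|\le4u<\|Hq\|$. Thus $\alpha\neq0$ and $\|H\hat z-b\|\le4u\|\hat z\|$. It follows that $\|\hat z-H^{-1}b\|\le4\|\hat z\|/\gamma$, and the triangle inequality gives the last claim. ∎

## B Proof of Theorem 3

From now on $n$ is sufficiently large. We use the following standard facts.

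- **(F1)** For a standard Gaussian $p\times t$ matrix with $t\le p$, all singular values lie within $\sqrt t+x$ of $\sqrt p$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds a median by $x$ or more with probability at most $e^{-x^2/2}$.
- **(F3)** If adaptively chosen linear functionals of a standard Gaussian vector are observed, its component orthogonal to them is conditionally standard Gaussian.
- **(F4)** For $0<a<1$, a real polynomial $\Theta$ of degree at most $t$ satisfies $|\Theta(0)|\le\big(\frac{1+\sqrt a}{1-\sqrt a}\big)^t\max_{[a,1]}|\Theta|$. This follows from the extremal property of Chebyshev polynomials.

### B.1 Two matrix lemmas

**Lemma 1 (few small singular values).** *Let $G$ be a standard Gaussian $p\times t$ matrix with $t\le p/100$. Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $\sqrt p\,G^+$, where $G^+$ is the pseudoinverse, padded with zeros. For each integer $h\ge1$, with probability at least $1-2e^{-hp/32}$,*
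$$\mu_{h+1}\le2\qquad\text{and}\qquad\prod_{i\le h}\max(1,\mu_i)\le n^h.\tag{3}$$

*Proof.* The function $\big(\sum_i(\frac34\sqrt p-\sigma_i(G))_+^2\big)^{1/2}$ is 1-Lipschitz in Frobenius norm, and it has median zero by (F1). If $\mu_{h+1}>2$, it is at least $\sqrt{hp}/4$. By (F2) this has probability at most $e^{-hp/32}$.

Fix $j\le\min(h,t)$. The product $\mu_1^2\cdots\mu_j^2$ is at most the sum of the $j\times j$ principal minors of $p(G^\top G)^{-1}$. By Jacobi's identity and Gram–Schmidt, each minor is a product of $j$ independent variables $p/\chi^2_\nu$ with $\nu>p-t$. For $\ell=\lfloor p/8\rfloor$,
$$\mathbb E(p/\chi_\nu^2)^\ell=\prod_{i=1}^\ell\frac p{\nu-2i}\le2^\ell.$$
The sum of the minors therefore has $L^\ell$ norm at most $(2t)^j\le n^h$. By Markov's inequality it exceeds $n^{2h}$ with probability at most $n^{-h\ell}$. A union bound over $j$ completes the proof, since $hn^{-h\ell}\le e^{-hp/32}$. ∎

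**Lemma 2 (resolvent of a nilpotent matrix).** *Let $E$ be a nilpotent $t\times t$ matrix, and put*
$$\beta=\sum_{i:\ \sigma_i(E)>1/4}\log\big(1+4\sigma_i(E)\big).$$
*Then $\pi_m\big((I-\delta E)^{-1}\big)\le(4/3)^me^{3\beta}$ for $|\delta|\le1$ and $m\le t$.*

*Proof.* Split the singular value decomposition as $E=E_0+E_1$, where $E_0$ carries the singular values that are at most $1/4$. For complex $|\delta|\le2$, write
$$I-\delta E=(I-\delta E_0)F(\delta),\qquad F(\delta)=I-\delta(I-\delta E_0)^{-1}E_1.$$
We have $\sigma_i(F)\le1+4\sigma_i(E_1)$, so $\pi_j(F)\le e^\beta$ for every $j$.

Since $\det(I-\delta E)=1$, the analytic function $\det F$ has no zeros in the disc. Hence $\beta-\log|\det F|$ is harmonic and nonnegative there, and it equals $\beta$ at the origin. Harnack's inequality bounds it by $3\beta$ for $|\delta|\le1$. For such $\delta$,
$$\pi_m(F^{-1})=\pi_{t-m}(F)/|\det F|\le e^{3\beta}.$$
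Finally, $\|(I-\delta E_0)^{-1}\|\le4/3$. ∎

### B.2 Proof of the theorem

The joint law of $(X,\omega)$ is at most $e^\Delta$ times a product law with the same marginal for $X$. It thus suffices to prove the bound with $\Delta=0$ for each fixed value of $\omega$. By orthogonalizing and padding, we may assume that the queries are the orthonormal columns of $Q=[q_1,\dots,q_t]$, with $t=\lfloor p/100\rfloor$.

**Part I: a resolvent representation.** Let $a_i=X^\top q_i$ and $\mathcal B_i=\operatorname{span}(\Lambda a_1,\dots,\Lambda a_i)$. At step $i$, reveal $a_i$ and then $X\Lambda a_i$. These are adaptive linear observations of $X$, and they determine $Aq_i$.

Since $q_i$ is orthogonal to the earlier queries, (F3) shows that $\Pi_{\mathcal B_{i-1}^\perp}a_i$ is standard Gaussian on $\mathcal B_{i-1}^\perp$, conditionally on the past. Add to it an auxiliary standard Gaussian vector on $\mathcal B_{i-1}$, and call the sum $g_i$. Then $G=[g_1,\dots,g_t]$ has independent $N(0,1)$ entries, and $a_i-g_i\in\mathcal B_{i-1}$. Hence
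$$X^\top Q=G+\Lambda X^\top QN$$
for some strictly upper triangular matrix $N$. Let $G_l$ be the $l$-th block of $p$ rows of $G$. Then
$$X_l^\top Q=G_lR(\lambda_l),\qquad R(\lambda):=(I-\lambda N)^{-1}.\tag{4}$$

Set $h=\lfloor m/(5\log n)\rfloor$. All the blocks $G_l$ have full column rank and satisfy (3), except with probability
$$2Le^{-hp/32}\le\exp(-c\,mn/\log^3n).$$
Assume that they do, that $\|X\|\le2\sqrt n$, and that the columns of $QZ$ form a kernel frame for some $Z\in\mathbb R^{t\times m}$. We derive a contradiction.

**Part II: a polynomial that is too small.** Define
$$\Theta(\lambda)=\det\big(Z^\top R(\lambda)Z\big)=(-1)^m\det\begin{pmatrix}I-\lambda N&Z\\Z^\top&0\end{pmatrix}.$$
The second equality uses $\det(I-\lambda N)=1$. Thus $\Theta$ has degree at most $t$. Also $\Theta(0)=\pi_m(Z)^2$, and $\pi_m(Z)\ge1$ by the definition of a frame.

Fix $l$, and let $\mu_i$ be the singular values of $\sqrt p\,G_l^+$. By (4), $R(\lambda_l)=G_l^+X_l^\top Q$. Each column of $X_l^\top QZ$ has norm at most $2\sqrt n\,\eta$, because $X_l^\top$ vanishes on $K$. Hadamard's inequality, (3) and $n/p\le4L$ give
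$$\pi_m\big(R(\lambda_l)Z\big)\le n^h(8\sqrt L\,\eta)^m=n^h(2/9)^m.\tag{5}$$

To pass from $\lambda_l$ to nearby points, put $E=\eta(R(\lambda_l)-I)$. This matrix is nilpotent, and
$$R\big(\lambda_l(1+\eta\delta)\big)=(I-\delta E)^{-1}R(\lambda_l).$$
We have $\sigma_i(E)\le\eta(1+4\sqrt L\,\mu_i)$. This is at most $1/4$ for $i>h$. For $i\le h$ it gives $1+4\sigma_i(E)\le2\max(1,\mu_i)$. Lemma 2 therefore applies with $e^\beta\le(2n)^h$.

Since $n^{2/L}\le1+\eta$, the intervals $[\lambda_l,(1+\eta)\lambda_l]$ cover $[n^{-2},1]$. Together with (5), we obtain
$$\max_{[n^{-2},1]}|\Theta|\le\pi_m(Z)\,(8/27)^m(2n)^{4h}.$$
By (F4) and $t\le n/100$, $\Theta(0)$ is at most $e$ times this maximum. Hence
$$1\le\pi_m(Z)\le e^{1-m}(2n)^{4h}.$$
For large $n$ this contradicts $h\le m/(5\log n)$. ∎

## C Proof of Theorem 2

### C.1 Parameters

Fix $r$, and write $\Gamma=\Gamma_r$ and $s=S/n\ge1$. Then $\gamma^2s^{2r+1}\Gamma^{4r+1}=n$. Set
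$$\rho=\sqrt{\frac{\log n}\Gamma},\qquad k=\Big\lceil\frac s{\rho^2}\Big\rceil,\qquad \tau=\frac{\log n}{\rho\sqrt n},\qquad \epsilon=\gamma u\Big(\frac k\rho\Big)^r\sqrt{\log n},$$
$$J=n\rho^2\log^3n,\qquad t_0=\Big\lceil\frac n{s\log^{10}n}\Big\rceil,\qquad \zeta=n^{-10},\qquad \eta_0=\frac\eta{35}.$$
Using $\Gamma\ge\log^{11}n$, $s^3\Gamma^5\le n$ and $k\le2s/\rho^2$, we get
$$\rho\le\log^{-5}n,\qquad k/\rho\le2n^{1/3},\qquad k\le n\rho^2,\qquad J\le n/\log^7n,\qquad kJ\le2ns\log^3n.\tag{6}$$
Moreover,
$$\epsilon\rho^{1-r}\tau\sqrt k\le Cu\,\frac{\gamma s^{r+1/2}\rho^{-4r-1}\log^{3/2}n}{\sqrt n}=Cu\log^{1-2r}n=o(u).\tag{7}$$
In particular, $\epsilon\le\sqrt n\,u\le n^{-5/2}$.

Draw $A$ as in (2), so that $\dim K\ge n/2$. Let $\Omega$ be the event that all singular values of $X$ lie in $[\sqrt n/4,2\sqrt n]$ and $\|\Pi_Ke_1\|\ge1/2$. By (F1) and rotation invariance, $\mathbb P(\Omega)=1-o(1)$. The construction below takes place on $\Omega$.

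The nonzero eigenvalues of $A$ then lie in $[n^{-2}/256,1/4]$. The matrix $M=\epsilon(A+\epsilon I)^{-1}$ satisfies
$$\Pi_K\preceq M\preceq I,\qquad\|M-\Pi_K\|\le256\,n^{-1/2}.\tag{8}$$

Suppose, for a contradiction, that an $(S,T)$-algorithm solves $\mathcal H_r$ with $T<n\Gamma/\log^{11}n$. Then $T<kt_0$ and $T<n^2$.

### C.2 The adversary

The adversary chooses vectors $\phi_1,\psi_1,\dots,\phi_{2k},\psi_{2k}$ in this order. With $\Phi=[\phi_1,\dots,\phi_i]$ and $\Psi=[\psi_1,\dots,\psi_i]$, put
$$B_i=A+\epsilon I-\epsilon\Psi\Phi^\top,\qquad P_i=A+\epsilon I+\epsilon(\Phi\Phi^\top-\Psi\Phi^\top-\Phi\Psi^\top).$$
The $i$-th instance is
$$H_i=\begin{pmatrix}0&B_i^\top\\B_i&-uI\end{pmatrix},\quad b=\begin{pmatrix}0\\e_1\end{pmatrix}\quad\text{if }r=1;\qquad\quad H_i=P_i,\quad b=e_1\quad\text{if }r=2.$$

The *probes* of a query are its two halves if $r=1$, and the query itself if $r=2$. They have norm at most one. Given $\Phi$ and $\Psi$, a product with $H_i$ can be computed by applying $A$ to the probes. Let $\mathcal Q$ be the set of probes of the queries answered so far. Define
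$$\psi_0=\frac{e_1}{\sqrt{e_1^\top Me_1}},\qquad v_i=M\psi_i,\qquad W_i=\operatorname{span}\{\psi_j,M\psi_j,\phi_{j+1},M\phi_{j+1}:0\le j<i\},$$
$$\mathcal C_i=W_i+\tau^{-1}\operatorname{conv}(\pm\mathcal Q\cup\{0\}).$$
We say that $v_i$ is *pinned* if $\operatorname{dist}(v_i,\mathcal C_i)\le\eta_0$.

Let $g\sim N(0,I/n)$, and let $\alpha$ be uniform on $[1/2,3]$ and independent of $g$. Let $\nu_\phi$ be the law of $g/\rho$ and $\nu_\psi$ the law of $\alpha g$. Neither depends on $X$. Round $i=1,\dots,2k$ has three steps.

1. Draw $\phi_i$ from $\nu_\phi$, conditioned on
$$\|\phi\|\le3/\rho,\quad\|\Pi_{W_{i-1}}\phi\|\le\zeta,\quad|\phi^\top v_{i-1}-1|\le\zeta,\quad|\phi^\top q|\le2\tau\ \ \forall q\in\mathcal Q.\tag{9}$$
2. Draw $\psi_i$ from $\nu_\psi$, conditioned on
$$\|\psi\|\le4,\quad\|\Pi_{W_i}\psi\|\le\zeta,\quad|\psi^\top M\psi-1|\le\zeta,\quad|\psi^\top q|\le3\rho\tau\ \ \forall q\in\mathcal Q.\tag{10}$$
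3. Answer the algorithm's queries exactly according to $H_i$. End the round if the algorithm has halted, or if adding the probes of the current query to $\mathcal Q$ would pin $v_i$. In the latter case the query stays unanswered and passes to the next round.

**Lemma 3 (the choices have bounded density).** *In every round, (9) has $\nu_\phi$-probability at least $e^{-J}$, and (10) has $\nu_\psi$-probability at least $e^{-J}$.*

*Proof.* For a subspace $U$ of dimension at most $8k+1$, let $\mathcal S(U)$ be the symmetric set of vectors $g$ with
$$\|\Pi_Ug\|\le\rho\zeta/4,\quad\|g\|\le1.2,\quad\|\Pi_Kg\|\ge1/2,\quad|g^\top q|\le\rho\tau\ \ \forall q\in\mathcal Q.$$
The first condition has probability at least $n^{-Ck}$. Given it, $\Pi_{U^\perp}g$ is still Gaussian, and the other conditions hold with probability $1-o(1)$. Here we use $\dim(K\cap U^\perp)\ge0.4n$, $\rho\tau=\log n/\sqrt n$ and $|\mathcal Q|\le2n^2$. Thus $\mathbb P(g\in\mathcal S(U))\ge n^{-Ck}$.

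If $g\in\mathcal S(W_i)$ and $|\alpha-(g^\top Mg)^{-1/2}|\le\zeta/4$, then $\alpha g$ satisfies (10). On $\mathcal S(W_i)$ we have $(g^\top Mg)^{-1/2}\in[0.8,2]$. So (10) has probability at least $c\zeta n^{-Ck}\ge e^{-J}$.

Next, $v_i$ is not pinned when $\psi_i$ is drawn. Indeed, $\psi'=\Pi_{W_i^\perp}\psi_i$ has norm at most 4 and satisfies $\psi'^\top v_i=1-o(1)$. Its inner product with any point of $\mathcal C_i$ is at most $3\rho+\zeta/\tau=o(1)$. Hence $\operatorname{dist}(v_i,\mathcal C_i)\ge1/5$. The same holds for $i=0$, where $\mathcal C_0=\{0\}$. By step 3, $v_{i-1}$ is therefore not pinned when round $i$ begins.

At that moment, let $e$ be $v_{i-1}$ minus its nearest point in the closed convex symmetric set $\mathcal C_{i-1}$. Then $\|e\|>\eta_0$, and
$$|e^\top a|\le e^\top v_{i-1}-\|e\|^2\qquad\text{for all }a\in\mathcal C_{i-1}.$$
Consequently $\tilde\phi=e/(e^\top v_{i-1})$ satisfies
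$$\|\tilde\phi\|\le1/\eta_0,\qquad\tilde\phi\perp W_{i-1},\qquad\tilde\phi^\top v_{i-1}=1,\qquad|\tilde\phi^\top q|\le\tau\ \ \forall q\in\mathcal Q.$$
Every point of $\tilde\phi+\rho^{-1}\mathcal S(W_{i-1}+\mathbb Rv_{i-1})$ satisfies (9).

Translating a symmetric set by $\tilde\phi$ multiplies its $\nu_\phi$-measure by at least $\exp(-n\rho^2\|\tilde\phi\|^2/2)$, as one sees by averaging the density ratio over opposite points. Since $1/\eta_0=O(\log n)$, condition (9) has probability at least $n^{-Ck}\exp(-Cn\rho^2\log^2n)\ge e^{-J}$. ∎

### C.3 The instances

**Lemma 4 (conditioning, solutions and consistency).** *For $1\le i\le2k$:*

*(a) $H_i\in\mathcal H_r(n,u,\gamma)$.*

*(b) Let $x_i=B_i^{-1}e_1$ if $r=1$, and $x_i=P_i^{-1}e_1$ if $r=2$. For a scalar $\theta>0$ independent of $i$, we have $\|\theta x_i-\sum_{j=0}^iv_j\|=o(1)$. The solution $H_i^{-1}b$ is $(x_i,0)$ or $x_i$, respectively.*

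*(c) All answers given in rounds $1,\dots,i$ satisfy Assumption 1 for $H_i$.*

*Proof.* By (9), (10) and the definition of $W_j$, the following hold up to errors $O(\zeta/\rho)$:
$$\psi_j^\top M\psi_l=\mathbf 1_{j=l},\qquad\phi_j^\top M\psi_l=\mathbf 1_{j=l+1},\qquad\psi_j^\top\psi_l=\phi_j^\top\phi_l=0\ \ (j\ne l).\tag{11}$$
Thus $\|\Psi\|\le5$ and $\|\Phi\|\le4/\rho$. Let a bar denote multiplication by $M^{1/2}$ on the left, and put $F=I-\bar\Psi\bar\Phi^\top$. By (6) and (11),
$$\bar\Psi^\top\bar\Psi=I+O(n^{-9}),\qquad\bar\Phi^\top\bar\Psi=\Sigma+O(n^{-9}),$$
where $\Sigma$ is the $i\times i$ lower shift matrix and errors are in spectral norm. Direct multiplication gives
$$M^{1/2}B_iM^{1/2}=\epsilon F,\qquad M^{1/2}P_iM^{1/2}=\epsilon\big(F^\top F+O(n^{-8})\big).\tag{12}$$

(a) We have $F^{-1}=I+\bar\Psi(I-\bar\Phi^\top\bar\Psi)^{-1}\bar\Phi^\top$ and $\|(I-\Sigma)^{-1}\|\le2k$. Hence $\|F^{-1}\|\le Ck/\rho\le Cn^{1/3}$. By (12) and $M\preceq I$,
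$$\|B_i^{-1}\|\le\frac{Ck}{\rho\epsilon},\qquad P_i\succ0,\qquad\|P_i^{-1}\|\le\frac{Ck^2}{\rho^2\epsilon}.$$
For $r=1$, condition (1) holds because $\partial_{yy}f=-uI$ and $\mathsf D_{xx}f=B_i^\top B_i/u$. In that case
$$H_i^{-1}=\begin{pmatrix}uB_i^{-1}B_i^{-\top}&B_i^{-1}\\B_i^{-\top}&0\end{pmatrix}.$$
In both cases the choice of $\epsilon$ gives $\|H_i^{-1}\|\le C/(\gamma u\sqrt{\log n})\le1/(\gamma u)$. Also $\|H_i\|\le1/4+o(1)$.

(b) By (11), both $F\sum_{j=0}^i\bar\psi_j$ and $F^\top\bar\psi_0$ equal $\bar\psi_0+O(n^{-9})$. The norms of $F$, $F^{-1}$ and $\sum_j\bar\psi_j$ are $O(n^{1/3})$. So (12) shows that $\epsilon B_i^{-1}\psi_0$ and $\epsilon P_i^{-1}\psi_0$ both equal $\sum_{j=0}^iv_j+o(1)$. Take $\theta=\epsilon/\sqrt{e_1^\top Me_1}$.

(c) Consider a query answered in round $j\le i$. Let $\Phi',\Psi'$ consist of columns $j+1,\dots,i$. These were drawn after the query was answered, so each of its probes $q$ satisfies
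$$\|\Phi'^\top q\|\le2\tau\sqrt{2k},\qquad\|\Psi'^\top q\|\le3\rho\tau\sqrt{2k}.$$
Thus $\Psi'\Phi'^\top q$ and $\Phi'\Psi'^\top q$ have norm at most $C\tau\sqrt k$, and $\Phi'\Phi'^\top q$ has norm at most $C\tau\sqrt k/\rho$. The products of the query with $H_i$ and $H_j$ differ by at most $C\epsilon\rho^{1-r}\tau\sqrt k$, which is less than $u$ by (7). ∎

### C.4 Rounds cannot be passed quickly

Call a round *short* if it ends by the pinning rule after fewer than $t_0$ queries have been answered in it.

**Lemma 5.** *For each $i$, $\mathbb P(\Omega\text{ holds and round }i\text{ is short})\le2/n$.*

*Proof.* The *history* consists of $X$ and all choices made before $\psi_i$. Call it *bad* if $\Omega$ holds and round $i$ is short with conditional probability at least $1/n$. It suffices to show that the history is bad with probability at most $1/n$.

**Part I: fixing the contribution of old queries.** Fix a bad history, and let $\mathcal Q_0$ be the set of probes answered before round $i$. In a short round,
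$$\|M\psi_i-a_1-a_2-w\|\le\eta_0$$
for some $a_1\in W_i$, some $a_2\in\tau^{-1}\operatorname{conv}(\pm\mathcal Q_0\cup\{0\})$, and some $w$ with $\|w\|\le1/\tau$ in the span of the probes posed during the round. These include the probes of the unanswered query. Note that $\|a_1\|\le5+2/\tau\le n$.

The ball of radius $n$ in $W_i$ has an $\eta_0$-net of size $n^{Ck}$. For $a_2$ we use Maurey's argument (Pisier, 1981). By random sampling, a convex combination of vectors of norm at most $1/\tau$ is within $\eta_0$ of an average of $\lceil(\tau\eta_0)^{-2}\rceil=O(n\rho^2)$ of them. There are $n^{O(n\rho^2)}$ such averages. By (6), $a_1+a_2$ is within $2\eta_0$ of a set of at most $e^J$ points determined by the history.

By Lemma 3 and the pigeonhole principle, there are a point $a$ and a set $\mathcal G$ of vectors satisfying (10) with the following properties:

- $\nu_\psi(\mathcal G)\ge e^{-2J}/n\ge e^{-3J}$.
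- For each $\psi\in\mathcal G$, the round with $\psi_i=\psi$ is short, and the projection $w(\psi)$ of $M\psi-a$ onto the span of its probes satisfies
$$\|M\psi-a-w(\psi)\|\le3\eta_0.\tag{13}$$

**Part II: extracting a kernel frame.** Let $m=\lceil s\log^7n\rceil$. Draw $\psi^{(0)},\dots,\psi^{(m)}$ independently from $\nu_\psi$ conditioned on $\mathcal G$, and put $w_j=w(\psi^{(j)})$. The point $a$ cancels in differences, so (8) and (13) give
$$\operatorname{dist}(w_j-w_0,K)\le7\eta_0.$$

Let $U_j=\operatorname{span}(a,w_0,\dots,w_{j-1})$. Since $M$ is the identity on $K$,
$$\operatorname{dist}(w_j,U_j)\ge\|\Pi_{K\cap U_j^\perp}\psi^{(j)}\|-3\eta_0.$$
The subspace $K\cap U_j^\perp$ has dimension at least $0.4n$ and is fixed before $\psi^{(j)}$ is drawn. Under $\nu_\psi$, the projection has norm below $1/4$ with probability at most $e^{-cn}$. After conditioning on $\mathcal G$, this probability is at most $e^{3J-cn}$.

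Hence, with probability at least $1/2$, the vectors $5(w_j-w_0)$, $1\le j\le m$, form a kernel frame.

**Part III: counting the advice.** Let $\omega$ consist of

- the vectors $\phi_1,\dots,\phi_i$ and $\psi_1,\dots,\psi_{i-1}$;
- the algorithm's state and step number at the start of round $i$;
- the vectors $\psi^{(0)},\dots,\psi^{(m)}$, drawn from $\nu_\psi$ itself if the history is not bad.

As reference measure, take the corresponding product of copies of $\nu_\phi$ and $\nu_\psi$ with the uniform measure on states and step numbers. Outside $\Omega$, draw $\omega$ from this reference measure. By Lemma 3 and Part I, the conditional density of $\omega$ given $X$ is at most $e^\Delta$, where
$$\Delta=4kJ+S+3\log n+3J(m+1)=o(mn/\log^3n).$$
The last estimate follows from (6) and the choice of $m$.

Given $\omega$, consider the following procedure. For each $j=0,\dots,m$, restart the algorithm from the given state and step number. Run it for $t_0$ queries, or until it halts, answering according to $H_i$ with $\psi_i=\psi^{(j)}$. This takes at most
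$$2t_0(m+1)=O(n/\log^3n)\le p/100$$
products with $A$.

On a bad history, the span of the procedure's queries contains every $w_j$. By Part II and Theorem 3,
$$\tfrac12\,\mathbb P(\text{bad history})\le\exp\big(\Delta-c\,mn/\log^3n\big)\le e^{-n}.\qquad∎$$

### C.5 Completing the proof

Since $k=O(n^{1/3})$, Lemma 5 gives an outcome in which $\Omega$ holds and no round is short. Fix such an outcome.

Every round that ends by the pinning rule contains at least $t_0$ answered queries. As $T<kt_0$, the algorithm halts within the first $k$ rounds, and later rounds contain no queries. By Lemma 4, both $H_k$ and $H_{2k}$ belong to the class, and the same sequence of answers is admissible for both. The algorithm returns the same output for the two instances, so correctness requires
$$\|x_{2k}-x_k\|\le\tfrac13\big(\|x_k\|+\|x_{2k}\|\big).\tag{14}$$

By (8), $\|M^2-M\|=o(1)$. With (11), this gives $\|\sum_{j\in I}v_j\|^2=(1+o(1))|I|$ for every index set $I$. By Lemma 4(b), the three norms in (14), multiplied by $\theta$, are $(1+o(1))$ times $\sqrt k$, $\sqrt k$ and $\sqrt{2k}$. Since $(1+\sqrt2)/3<1$, inequality (14) fails for large $n$. This proves Theorem 2. ∎

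## D Related work

**Memory–query tradeoffs.** Woodworth and Srebro (2019) asked how limited memory affects the oracle complexity of convex optimization. Marsden et al. (2022) proved that, for Lipschitz convex functions, $n^{1.25-\delta}$ bits force $\tilde\Omega(n^{1+4\delta/3})$ queries. Further tradeoffs for convex optimization and feasibility are due to Blanchard et al. (2023), Chen and Peng (2023), Blanchard (2024), Menart et al. (2026), and Yu and Blanchard (2026).

The work of Marsden et al. is the closest to ours. From it we take the plan of forcing an algorithm to produce a sequence of independent, nearly null vectors of a matrix that it cannot store. Their oracle reveals the matrix one row at a time, and a maximum in the objective hides the chain. Here the oracle returns arbitrary products, and only rounding errors below the smallest singular value are available for hiding. Theorem 3 handles the first difference, and the pinning argument handles the second.

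**Linear systems in small space.** Sharan et al. (2019) and Dagan et al. (2019) prove memory lower bounds when equations arrive in a stream and cannot be chosen. Sharan et al. also ask for a tradeoff when stored equations can be reread exactly. A version of Theorem 2 for exact products would imply such a tradeoff, and we do not obtain one. With exact access to an integer matrix, algebraic methods solve linear systems in nearly linear space regardless of conditioning, at the cost of about $n^2$ products (Liu et al., 2025).

**Borrowed tools.** Adaptive hard instances go back to Nemirovski and Yudin (1983), and Blanchard et al. (2023) use them for memory bounds. Overcoming a memory state with an exponentially small success probability is the method of Borodin and Cook (1982). Restarting an algorithm on many instances with the same advice is familiar from preprocessing lower bounds (e.g., Chung et al., 2020). Spectra spread over many scales appear as hard cases for polynomial approximation in Musco et al. (2018) and Kelner et al. (2022). The Gaussian conditioning in Appendix B.2 follows Bolthausen (2014).
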